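# A Short Proof of the Oracle Property for supSCAD Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-classification each predictor carries one coefficient per class, and discarding the predictor means setting the whole group to zero. Li and Zhang (2021) introduced the supSCAD penalty for this task and gave an oracle theorem for multinomial logistic regression with $d_n$ predictors, where $d_n^4/n\to0$. We give a short, self-contained proof. A single Taylor expansion bounds the remainder of the score by a quadratic form of small trace, and a conditional expectation evaluates that form at the linear approximation to the oracle estimator. Existence, the rate of convergence, sparsity and asymptotic normality all follow from the resulting inequality. The proof needs no preliminary consistency theorem and never differentiates the penalty. It also shows that $d_n^3/n\to0$ suffices and that the local minimizer is unique near the true parameter.

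**Keywords** *convexity; diverging dimension; logistic regression; oracle property; SCAD; supnorm*

## 1 Introduction

A classifier for several classes is easier to interpret when all its discriminant functions use the same few predictors. Zhang et al. (2008) encouraged this by penalizing the largest absolute coefficient of each predictor. Li and Zhang (2021) composed that supnorm with the SCAD function of Fan and Li (2001). Their main result, Theorem 2 of their paper, states that the penalized multinomial likelihood has a local minimizer that removes the noise variables and estimates the other coefficients as efficiently as if the true model were known.

Two types of proof are common for such results. The first, due to Fan and Li (2001) and Fan and Peng (2004), expands the likelihood three times: for consistency, for sparsity and for normality. Li and Zhang (2021) take this route, splitting the sparsity argument into cases according to which entry attains the supnorm. They reduce normality to that of the unpenalized estimator, for which the general theorem of Fan and Peng (2004) requires the fifth power of the dimension to be $o(n)$.

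The second type starts from an estimator restricted to the true model and checks the optimality conditions there; see Kim et al. (2008), Fan and Lv (2011), Kwon and Kim (2012) and Fan et al. (2014). The penalty is then easy to handle, but the rate of the restricted estimator, its score and its limit law remain to be found. Fan and Lv (2011) obtain these for fixed designs under eigenvalue bounds on matrices of third derivatives. Gauss and Nagler (2026) cover group SCAD and allow faster growth of the dimension, using chaining under their own smoothness and tail conditions.

In this paper, we follow the second route and obtain all three facts from one inequality, using only the coordinatewise moment conditions of Li and Zhang (2021). Several ideas are borrowed. The convexity argument for the penalty is that of Fan et al. (2014, Theorem 1), which builds on Zou and Li (2008), with a group norm in place of the absolute value. Localizing a minimizer around its linear approximation, so that consistency and normality come together, is the method of Hjort and Pollard (1993); see also Kuchibhotla (2018). Portnoy (1985) and Mammen (1989) exploited, in robust regression, the fact that individual fitted values are more accurate than a worst-case bound suggests. Our contribution is to reduce that effect to a one-line trace calculation and to derive the whole theorem from it.

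Section 2 sets up the model and states the results. Section 3 compares the argument with earlier ones. The Appendix contains the conditions and the proofs.

## 2 Methodology

### 2.1 The supSCAD Objective

Fix the number of classes $K\ge2$. We observe $(\mathbf x_i,y_i)$, $i=1,\dots,n$, where $\mathbf x_i=(1,x_{i1},\dots,x_{id})^T$, $d=d_n\ge1$ and $y_i\in\{1,\dots,K\}$. The model is

$$
P(y_i=k\mid \mathbf x_i)=p_k(\mathbf x_i;\boldsymbol\beta)=\frac{\exp(\boldsymbol\beta_k^T\mathbf x_i)}{\sum_{l=1}^K\exp(\boldsymbol\beta_l^T\mathbf x_i)},\qquad \sum_{k=1}^K\boldsymbol\beta_k=\mathbf 0. \tag{1}
$$

Eliminating $\boldsymbol\beta_K$ leaves a free parameter $\boldsymbol\beta\in\mathbb R^m$, with $m=(K-1)(d+1)$. Its blocks are $\boldsymbol\beta_{(j)}=(\beta_{1j},\dots,\beta_{K-1,j})^T$ for $j=0,\dots,d$. The supnorm of the $K$ coefficients of predictor $j$ is $N(\boldsymbol\beta_{(j)})$, where

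$$
N(\mathbf b)=\max\{|b_1|,\dots,|b_{K-1}|,|b_1+\dots+b_{K-1}|\}.
$$

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. All we use about $N$ is that it is a norm with $K^{-1}\|\mathbf b\|\le N(\mathbf b)\le K\|\mathbf b\|$.

Let $\ell_i(\boldsymbol\beta)=-\log p_{y_i}(\mathbf x_i;\boldsymbol\beta)$ and $\ell=n^{-1}\sum_i\ell_i$. The supSCAD objective, divided by $n$, is

$$
R(\boldsymbol\beta)=\ell(\boldsymbol\beta)+\sum_{j=1}^dJ_\lambda\big(N(\boldsymbol\beta_{(j)})\big),\qquad \lambda=\lambda_n>0.
$$

Here $J_\lambda$ is the SCAD function with a fixed parameter $a>2$. It is continuous and nondecreasing, equals $\lambda t$ for $0\le t\le\lambda$, and equals $(a+1)\lambda^2/2$ for $t\ge a\lambda$.

### 2.2 Linearized Score & Oracle Properties

Let $\boldsymbol\beta^\star$ be the true parameter, and number the important predictors $1,\dots,s$, where $s=s_n$ may diverge. For $\mathbf u\in\mathbb R^m$, let $\mathbf u_+$ collect blocks $0,\dots,s$ and let $\mathbf u_z$ collect the rest. The *oracle estimator* minimizes $\ell$ over $V=\{\mathbf u:\mathbf u_z=\mathbf 0\}$. Put $r_n=\sqrt{d_n/n}$ and $X=(\mathbf x_1,\dots,\mathbf x_n)$.

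Let $\mathbf g_i=\nabla\ell_i(\boldsymbol\beta^\star)$ and $H_i=\nabla^2\ell_i(\boldsymbol\beta^\star)$, with averages $\mathbf g$ and $H$. The Fisher information is $I=E\mathbf g_1\mathbf g_1^T$. Its leading block $I_+$ is the information when $\boldsymbol\beta^\star_z=\mathbf 0$ is known. Conditions 1–4 are those of Li and Zhang (2021) and are listed in the Appendix.

**Lemma 1** (Linearization)**.** *Under Conditions 1–3, $\delta:=\|H-I\|=O_p(d/\sqrt n)$. Moreover, there is a positive semidefinite matrix $W$, depending only on $X$, such that $\operatorname{tr}W=O_p(d^{3/2})$ and*

$$
\|\nabla\ell(\boldsymbol\beta^\star+\mathbf u)-\mathbf g-I\mathbf u\|\le\delta\|\mathbf u\|+\mathbf u^TW\mathbf u\qquad\text{for all }\|\mathbf u\|\le\rho_n, \tag{2}
$$

*where $\rho_n$ is the radius in Condition 3.*

The theorems are numbered as in Li and Zhang (2021). The first is included because it puts no lower bound on $\lambda_n$. It is not used to prove the second.

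**Theorem 1** (Consistency)**.** *Under Conditions 1–4 and $d_n^4/n\to0$, the objective $R$ has, with probability tending to one, a local minimizer $\hat{\boldsymbol\beta}$ satisfying $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^\star\|=O_p(r_n)$.*

**Theorem 2** (Oracle)**.** *Suppose that Conditions 1–4 hold, $d_n^3/n\to0$ and $r_n/\lambda_n\to0$. With probability tending to one, the oracle estimator $\boldsymbol\beta^o$ exists, is unique, and is the only local minimizer of $R$ in*

$$
U=\{\boldsymbol\beta:N(\boldsymbol\beta_{(j)}-\boldsymbol\beta^\star_{(j)})<\lambda_n,\ j=1,\dots,d\}.
$$

*It satisfies $\|\boldsymbol\beta^o-\boldsymbol\beta^\star\|=O_p(r_n)$. Every sequence of local minimizers $\hat{\boldsymbol\beta}$ with this rate has the following properties.*

1. *(Sparsity): $P(\hat{\boldsymbol\beta}_z=\mathbf 0)\to1$.*
2. *(Asymptotic normality): for any deterministic matrices $A_n$ with a fixed number of rows and $A_nA_n^T\to G$,*

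$$
\sqrt n\,A_nI_+^{1/2}(\hat{\boldsymbol\beta}_+-\boldsymbol\beta^\star_+)\xrightarrow{\ \mathcal D\ }\mathcal N(\mathbf 0,G).
$$

Part 2 is the usual meaning of asymptotic normality for a vector of growing length (Fan and Peng, 2004). When $s$ and $I_+$ are fixed, the choice $A_n=I_+^{-1/2}$ gives the limit $\mathcal N(\mathbf 0,I_+^{-1})$ displayed by Li and Zhang (2021). Theorem 2 therefore contains their oracle theorem, which assumes in addition that $d_n^4/n\to0$ and $\lambda_n\to0$.

## 3 Discussion

The simplification comes from keeping the remainder in (2) as a quadratic form. The linear approximation $\mathbf v$ to the estimation error has $\|\mathbf v\|^2=O_p(d/n)$, so the worst-case bound on $\mathbf v^TW\mathbf v$ is $O_p(d^{5/2}/n)$. Making this $o_p(n^{-1/2})$ leads to the classical condition $d^5/n\to0$. Given $X$, however, $W$ is fixed and $\mathbf v$ has variance $O_p(1/n)$ in every direction. Hence $\mathbf v^TW\mathbf v=O_p(d^{3/2}/n)$.

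This one estimate replaces the separate expansions for consistency, for the score of the noise variables and for normality. No fixed-point theorem, exponential inequality or empirical-process bound is needed. The case analysis for the supnorm also disappears, because $R$ is convex on $U$.

Like the original theorem, the result concerns local minimizers near the truth and a fixed number of classes. It does not identify the global minimizer, and we do not claim that the condition $d_n^3/n\to0$ is the best possible.

## Appendix

### Regularity Conditions

The constants $c,C>0$ below do not depend on $n$.

1. For each $n$, the observations are i.i.d. and follow model (1) at $\boldsymbol\beta^\star\in V$.
2. The smallest eigenvalue of $I$ is at least $c$. For all coordinates $j,k$, $E(g_{1j}g_{1k})^2\le C$ and $E(H_1)_{jk}^2\le C$.
3. On a ball $\|\boldsymbol\beta-\boldsymbol\beta^\star\|\le\rho_n$ with $\rho_n/r_n\to\infty$, all third partial derivatives of $\ell_1$ are bounded in absolute value by $M(\mathbf x_1)$, where $EM(\mathbf x_1)\le C$.
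4. The smallest signal $b_n=\min_{1\le j\le s}N(\boldsymbol\beta^\star_{(j)})$ satisfies $b_n/\lambda_n\to\infty$. (Set $b_n=\infty$ if $s=0$.)

We have made two conventions of Li and Zhang (2021) explicit. First, their bounds are read per observation and uniformly in $n$, as in Fan and Peng (2004), whose conditions they follow. Without a uniform lower bound on the information, shrinking the scale of an important predictor would destroy the rate $r_n$. Second, their sufficiently large neighborhood is required only to contain each ball of radius $Tr_n$ for large $n$, which their own expansions need. This is equivalent to the existence of $\rho_n$.

We also record two properties of the model. Write $\boldsymbol\beta_k^T\mathbf x_i=\boldsymbol\beta^T\mathbf z_{ik}$, where $\mathbf z_{ik}\in\mathbb R^m$ depends only on $\mathbf x_i$ and $k$. Then $\nabla\ell_i(\boldsymbol\beta)=\sum_kp_k(\mathbf x_i;\boldsymbol\beta)\mathbf z_{ik}-\mathbf z_{iy_i}$, and $\nabla^2\ell_i(\boldsymbol\beta)$ is the covariance matrix of $\mathbf z_{ik}$ when $k$ is drawn with probabilities $p_k(\mathbf x_i;\boldsymbol\beta)$. It follows that

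$$
E(\mathbf g\mid X)=\mathbf 0,\qquad E(\mathbf g\mathbf g^T\mid X)=H/n,\qquad EH=I. \tag{3}
$$

In particular, $E\|\mathbf g\|^2=\operatorname{tr}I/n=O(r_n^2)$ by Condition 2. It also follows that $\ell$ is convex. Since every $p_k$ is positive, the null space of $\nabla^2\ell(\boldsymbol\beta)$ does not depend on $\boldsymbol\beta$, so $\ell$ is strictly convex whenever $H$ is positive definite.

### Proof of Lemma 1

*Proof.* By (3) and Condition 2, $E\delta^2\le\sum_{j,k}\operatorname{Var}(H_{jk})\le Cm^2/n$.

Let $P_i$ be the orthogonal projection onto the span of $\mathbf z_{i1},\dots,\mathbf z_{iK}$, so that $\operatorname{tr}P_i\le K$. The loss $\ell_i$ depends on $\boldsymbol\beta$ only through $P_i\boldsymbol\beta$. Hence the vector

$$
\nabla\ell_i(\boldsymbol\beta^\star+\mathbf u)-\mathbf g_i-H_i\mathbf u
$$

is unchanged when $\mathbf u$ is replaced by $P_i\mathbf u$. Since $\|P_i\mathbf u\|\le\rho_n$, Taylor's theorem bounds each of its $m$ coordinates in absolute value by $M(\mathbf x_i)\|P_i\mathbf u\|_1^2\le mM(\mathbf x_i)\,\mathbf u^TP_i\mathbf u$. Averaging over $i$ gives (2) with

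$$
W=\frac{m^{3/2}}n\sum_{i=1}^nM(\mathbf x_i)P_i,\qquad E\operatorname{tr}W\le KCm^{3/2}. \qquad\square
$$

### Proof of Theorem 1

*Proof.* We use the sphere argument of Fan and Li (2001). Move from $\boldsymbol\beta^\star$ to $\boldsymbol\beta^\star+\mathbf u$. The $j$th penalty term can decrease only if $j\le s$ and $K\|\mathbf u_{(j)}\|>b_n-a\lambda$, and then by at most $(a+1)\lambda^2/2$. By Condition 4, the total penalty therefore decreases by at most $\varepsilon_n\|\mathbf u\|^2$ for large $n$, where

$$
\varepsilon_n=\frac{K^2(a+1)\lambda^2}{2(b_n-a\lambda)^2}\to0.
$$

Fix $T>0$ and let $\|\mathbf u\|=Tr_n$. Integrating (2) along the segment gives, for large $n$,

$$
R(\boldsymbol\beta^\star+\mathbf u)-R(\boldsymbol\beta^\star)\ge-Tr_n\|\mathbf g\|+T^2r_n^2\big(c/2-\delta-Tr_n\operatorname{tr}W-\varepsilon_n\big).
$$

The bracket tends to $c/2$ in probability, because $r_n\operatorname{tr}W=O_p(d^2/\sqrt n)$. By Markov's inequality for $\|\mathbf g\|^2$, the objective exceeds $R(\boldsymbol\beta^\star)$ on the whole sphere with probability at least $1-O(T^{-2})-o(1)$. Thus the least positive integer $T$ with this property is $O_p(1)$. A minimizer of $R$ over the corresponding closed ball is interior, and is the required $\hat{\boldsymbol\beta}$. $\square$

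### Proof of Theorem 2

*Proof.* **Step 1: the score near the linear approximation.** Let $B=\operatorname{diag}(I_+^{-1},0)$, so that $\|B\|\le1/c$ and $BIB=B$. Put

$$
\mathbf v=-B\mathbf g\in V,\qquad \mathbf e=\mathbf g+I\mathbf v.
$$

Then $\mathbf e_+=\mathbf 0$, and $\mathbf e_z$ is the residual of the population linear regression of $\mathbf g_z$ on $\mathbf g_+$. Thus $E\|\mathbf e\|^2\le E\|\mathbf g\|^2$, and both $\|\mathbf v\|$ and $\|\mathbf e\|$ are $O_p(r_n)$. Since $W$ depends only on $X$, (3) gives

$$
E(\mathbf v^TW\mathbf v\mid X)=\frac{\operatorname{tr}(WBHB)}n\le\Big(\frac1c+\frac\delta{c^2}\Big)\frac{\operatorname{tr}W}n.
$$

So $\mathbf v^TW\mathbf v=O_p(d^{3/2}/n)$ by the conditional Markov inequality.

Let $D=\{\mathbf w\in V:\|\mathbf w\|\le n^{-1/2}\}$. With probability tending to one, $\|\mathbf v\|+n^{-1/2}\le\rho_n$, and then (2) yields

$$
\|\nabla\ell(\boldsymbol\beta^\star+\mathbf v+\mathbf w)-\mathbf e-I\mathbf w\|\le\Delta\qquad\text{for all }\mathbf w\in D, \tag{4}
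$$

where

$$
\Delta=\delta(\|\mathbf v\|+n^{-1/2})+2\mathbf v^TW\mathbf v+\frac{2\operatorname{tr}W}n=O_p(d^{3/2}/n)=o_p(n^{-1/2}).
$$

**Step 2: the oracle estimator.** Let $\mathbf w$ minimize $\ell(\boldsymbol\beta^\star+\mathbf v+\cdot)$ over the compact set $D$, and set $\boldsymbol\beta^o=\boldsymbol\beta^\star+\mathbf v+\mathbf w$. Shrinking $\mathbf w$ cannot lower the loss, so $\mathbf w^T\nabla\ell(\boldsymbol\beta^o)\le0$. As $\mathbf w^T\mathbf e=0$, (4) gives $c\|\mathbf w\|^2\le\mathbf w^TI\mathbf w\le\Delta\|\mathbf w\|$. Therefore

$$
c\|\mathbf w\|^2\le\mathbf w^TI\mathbf w\le\Delta^2/c=o_p(1/n). \tag{5}
$$

Hence $\|\boldsymbol\beta^o-\boldsymbol\beta^\star\|=O_p(r_n)$. With probability tending to one, $\mathbf w$ is interior to $D$ in $V$, and so $\nabla\ell(\boldsymbol\beta^o)_+=\mathbf 0$. Also $\|I\mathbf w\|^2\le(\operatorname{tr}I)\,\mathbf w^TI\mathbf w=o_p(r_n^2)$, so (4) gives

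$$
\|\nabla\ell(\boldsymbol\beta^o)\|=O_p(r_n)=o_p(\lambda).
$$

**Step 3: the penalty.** For large $n$ we have $b_n\ge(a+1)\lambda$. On the open set $U$, the penalty terms with $j\le s$ are then constant, and those with $j>s$ are in the linear range of $J_\lambda$. So on $U$ the objective $R$ differs by a constant from the convex function

$$
F(\boldsymbol\beta)=\ell(\boldsymbol\beta)+\lambda\sum_{j>s}N(\boldsymbol\beta_{(j)}).
$$

With probability tending to one, we have $\boldsymbol\beta^o\in U$, $\nabla\ell(\boldsymbol\beta^o)_+=\mathbf 0$, $K\|\nabla\ell(\boldsymbol\beta^o)\|\le\lambda$ and $\delta<c$. On this event, convexity of $\ell$ gives, for every $\boldsymbol\beta$,

$$
\begin{aligned}
F(\boldsymbol\beta)-F(\boldsymbol\beta^o)&\ge\nabla\ell(\boldsymbol\beta^o)_z^T\boldsymbol\beta_z+\lambda\sum_{j>s}N(\boldsymbol\beta_{(j)})\\
&\ge\big(\lambda-K\|\nabla\ell(\boldsymbol\beta^o)\|\big)\sum_{j>s}N(\boldsymbol\beta_{(j)})\ge0.
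\end{aligned}
$$

Since $\delta<c$, the matrix $H$ is positive definite and $F$ is strictly convex. Thus $\boldsymbol\beta^o$ is the only local minimizer of $F$, and hence the only local minimizer of $R$ in $U$. It is also the unique oracle estimator, because $F=\ell$ on $V$.

Any sequence of local minimizers with $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^\star\|=O_p(r_n)$ lies in $U$ with probability tending to one. Hence $P(\hat{\boldsymbol\beta}=\boldsymbol\beta^o)\to1$, which proves Part 1.

**Step 4: the limit law.** By (5) and $\|A_n\|=O(1)$,

$$
\sqrt n\,A_nI_+^{1/2}(\boldsymbol\beta^o_+-\boldsymbol\beta^\star_+)=\frac1{\sqrt n}\sum_{i=1}^n\boldsymbol\xi_i+o_p(1),\qquad \boldsymbol\xi_i=-A_nI_+^{-1/2}(\mathbf g_i)_+.
$$

For each $n$, the $\boldsymbol\xi_i$ are i.i.d. and centered, with covariance $A_nA_n^T\to G$. Condition 2 gives $E\|\boldsymbol\xi_1\|^4\le\|A_n\|^4c^{-2}Cm^2=o(n)$. These are the hypotheses of Lyapunov's central limit theorem for triangular arrays, so $n^{-1/2}\sum_i\boldsymbol\xi_i$ converges in distribution to $\mathcal N(\mathbf 0,G)$. This proves Part 2. $\square$

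## References

Fan J, Li R (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96(456): 1348–1360.

Fan J, Lv J (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Transactions on Information Theory*, 57(8): 5467–5484.

Fan J, Peng H (2004). Nonconcave penalized likelihood with a diverging number of parameters. *The Annals of Statistics*, 32(3): 928–961.

Fan J, Xue L, Zou H (2014). Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics*, 42(3): 819–849.

Gauss J, Nagler T (2026). Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395, version of August 2026.

Hjort NL, Pollard D (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Kim Y, Choi H, Oh HS (2008). Smoothly clipped absolute deviation on high dimensions. *Journal of the American Statistical Association*, 103(484): 1665–1673.

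Kuchibhotla AK (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Kwon S, Kim Y (2012). Large sample properties of the SCAD-penalized maximum likelihood estimation on high dimensions. *Statistica Sinica*, 22(2): 629–653.

Li N, Zhang HH (2021). Sparse learning with non-convex penalty in multi-classification. *Journal of Data Science*, 19(1): 56–74.

Mammen E (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *The Annals of Statistics*, 17(1): 382–400.

Portnoy S (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. *The Annals of Statistics*, 13(4): 1403–1417.

Zhang HH, Liu Y, Wu Y, Zhu J (2008). Variable selection for the multicategory SVM via adaptive sup-norm regularization. *Electronic Journal of Statistics*, 2: 149–167.

Zou H, Li R (2008). One-step sparse estimates in nonconcave penalized likelihood models. *The Annals of Statistics*, 36(4): 1509–1533.
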